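# Needle Variation Descent for Underactuated Systems: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines the main theorem of Mamakoukas, MacIver and Murphey (2018). That theorem asserts that one constant needle variation improves any trajectory other than the unconstrained minimizer, provided that the control vectors and the first-order Lie brackets span the state space. The theorem is false as stated, so it cannot be proved at full strength. It fails for the differential drive with the weights used in that paper. For the double integrator, it can fail even when arbitrary controls are allowed.

We give a short, self-contained proof of a corrected theorem, in which the needle takes two values in succession. For driftless systems, no other change is needed. For systems with drift, we also assume time-independent control vectors, a running cost proportional to the terminal cost, and either a nonzero terminal cost gradient or positive definite quadratic costs centered at a state where the system can rest. Under these extra conditions, one constant needle suffices if the control vectors commute.

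## 1 Introduction

A needle variation replaces a default control by a constant on a short time interval. The first-order sensitivity of the cost to the duration of the needle is the mode insertion gradient (Egerstedt et al. 2006), which is the basis of sequential action control (Ansari and Murphey 2016). For an underactuated system, this gradient can vanish over the whole horizon while the state is still away from the target. One would then like to obtain descent at second order.

### 1.1 The Descent Claim for Needle Variations

Mamakoukas, MacIver and Murphey (2018), cited below as [MMM] with the numbering of the arXiv version, consider a system and cost

$$\dot y=g(t,y)+\sum_{i=1}^M h_i(t,y)u_i,\qquad J(u)=\int_{t_o}^{t_f}l(y(t))\,dt+m(y(t_f)),\tag{1}$$

with a fixed initial state in $\mathbb R^N$. Let $x$ be the trajectory of a default control $v$. Let $x^*$ be the curve that minimizes the cost when the dynamics are ignored. Their Theorem 1 assumes regularity and that $x^*$ is the only critical curve of the cost. It asserts the following.

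**Claim.** *Suppose that $x\ne x^*$ and that the vectors $h_i$, $[h_i,h_j]$, $[g,h_i]$ span $\mathbb R^N$. Then replacing $v$ by a suitable constant on one interval lowers $J$.*

The Claim fails for two independent reasons.

1. The brackets $[h_i,h_j]$ enter the second-order change in cost through the antisymmetric part of a matrix. A constant needle detects only the symmetric part.
2. With drift and a running cost, a trajectory other than $x^*$ may already be optimal among all trajectories from its initial state.

### 1.2 Paper Contribution and Structure

We disprove the Claim and prove a corrected version, Theorem 1. The first failure is repaired by allowing one switch inside the needle. The second is excluded by the extra conditions listed in the abstract. The main one, proportionality of the two costs, is used in the appendix of [MMM] but is missing from the statement of their theorem.

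The proof consists of one exact identity, a first-order Taylor expansion and an explicit choice of two inputs. One case also needs Gronwall's inequality. It uses no result of [MMM] and no optimality condition from the literature.

Section 2 reviews earlier work. Section 3 proves the corrected theorem, and Section 4 gives the resulting controls. Section 5 contains the counterexamples and can be read first. The Appendix verifies the routine regularity of the cost-to-go.

## 2 Existing Methods for Second-Order Descent

### 2.1 The Mode Insertion Hessian

The argument in [MMM] computes the second derivative of the cost in the needle duration, through several pages of calculation with delta functions. It then studies the principal minors of a matrix $\mathcal G$.

The gap is in the proof of their Proposition 5. The form $u^T\mathcal Gu$ is derived under the restriction $u_j=v_j$ for all $j\ne k$. The vector $u$ is later chosen freely to make the form negative, although only $u_k$ is still free. We know of no earlier correction.

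### 2.2 Optimality Conditions and One-Switch Motions

Proposition 3 below is the free-endpoint case of the classical first-order condition and of the condition of Goh (1966). Goh's condition is usually obtained by transforming the second variation (Goh 1966; Aronna et al. 2012), or from bracket-generating variations and a separation argument (Krener 1977; Angrisani and Rampazzo 2025). Those methods also treat endpoint constraints, which we do not need. Combining several needles is likewise classical (Gabasov and Kirillova 1972), and the appendix of [MMM] computes the mixed derivative for two insertion times.

Our proof borrows two ideas.

- The exact increment formula of Proposition 1 is a form of Weierstrass's formula. Pogodaev and Staritsyn (2025) develop it systematically and derive second-order conditions from it.
- One switch suffices to exploit a Lie bracket. Tsinias (2012) uses two consecutive constant inputs to decrease a Lyapunov function. The closest work is Soravia (2019), who treats a fixed function along a driftless system. He obtains the analogues of (8) and (9) below and finds descent by a spectral argument.

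Applying the increment formula to a one-switch needle handles the drift, the running cost and a merely continuous default control together. The substitution (10) takes the place of the spectral argument.

## 3 Double Needle Controls Based on Lie Brackets

In this section, we expand the cost of a two-valued needle, identify the Lie brackets in the expansion, and deduce descent.

### 3.1 First- and Second-Order Cost Increments

Let $h$ be the matrix with columns $h_i$, and let $f_1=g+hv$ be the default dynamics. The symbols $D$ and $\nabla$ denote the derivative and gradient in the state, and $[f,k]=(Dk)f-(Df)k$. Functions written without arguments are evaluated along $x$.

**Assumption 1.** The fields $g,h$ and their first two state derivatives are continuous in $(t,y)$. The running cost $l$ is $C^2$, and $m$ is twice differentiable. The control $v$ is continuous, and its trajectory $x$ exists on $[t_o,t_f]$.

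This is the regularity of Assumptions 1–3 in [MMM], without their global bounds.

**Definition 1.** Fix $\tau\in(t_o,t_f)$ and $a,b\in\mathbb R^M$. The *double needle* of duration $\lambda$ is the control

$$u(t)=\begin{cases}v(\tau)+a,&\tau-\lambda/2\le t<\tau,\\ v(\tau)+b,&\tau\le t<\tau+\lambda/2,\\ v(t),&\text{otherwise.}\end{cases}$$

It is a *single needle* if $a=b$, which is the variation used in [MMM]. It *descends* if $\Delta J=J(u)-J(v)$ is negative for all sufficiently small $\lambda>0$.

Let $V(t,y)$ be the remaining cost when the system starts from $y$ at time $t$ and uses the control $v$. Smooth dependence on initial conditions gives the following facts, which are checked in the Appendix. In a tube around $x$, the function $V$ is $C^1$ and

$$\partial_tV+DV\,f_1=-l,\qquad V(t_f,\cdot)=m.\tag{2}$$

Uniformly in $t$,

$$\nabla V(t,x(t)+z)=\rho(t)+\Omega(t)z+o(|z|),\tag{3}$$

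where $\Omega$ is continuous and symmetric, and $\rho$ is the adjoint state:

$$\dot\rho=-\nabla l-(Df_1)^T\rho,\qquad \rho(t_f)=\nabla m(x(t_f)).\tag{4}$$

**Proposition 1.** *Let Assumption 1 hold, and put $\sigma(t,y)=h(t,y)^T\nabla V(t,y)$. If $u$ is piecewise continuous and its trajectory $y$ stays in the tube, then*

$$J(u)-J(v)=\int_{t_o}^{t_f}(u-v)^T\sigma(t,y(t))\,dt.\tag{5}$$

*Proof.* By (2),
$$\frac{d}{dt}V(t,y(t))=-l(y(t))+(u-v)^T\sigma(t,y(t)).$$
Integrate, using $V(t_o,y(t_o))=J(v)$ and $V(t_f,\cdot)=m$. ∎

Call the default trajectory *singular* if $h^T\rho=0$ throughout $[t_o,t_f]$. Define an $M\times M$ matrix $A(t)$ by

$$A_{ij}=\big(h_i^T\Omega+\rho^TDh_i\big)h_j.\tag{6}$$

**Proposition 2.** *Under Assumption 1, a double needle gives*

$$\Delta J=\frac\lambda2(a+b)^Th^T\rho+o(\lambda).\tag{7}$$

*If the default trajectory is singular, then*

$$\Delta J=\frac{\lambda^2}{8}\big(a^TAa+2b^TAa+b^TAb\big)+o(\lambda^2).\tag{8}$$

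*The coefficients are evaluated at time $\tau$.*

*Proof.* The control changes by a bounded amount on a window of length $\lambda$. Hence $z=y-x=O(\lambda)$ uniformly, and (5) applies for small $\lambda$. Only the window contributes to the integral.

Let $w$ equal $a$ on the first half of the window and $b$ on the second half. Uniformly on the window,
$$u-v=w+o(1),\qquad \sigma(t,y(t))=(h^T\rho)(\tau)+o(1).$$
This proves (7).

On the window we also have
$$\dot z=f_1(t,y)-f_1(t,x)+h(t,y)(u-v)=h(\tau,x(\tau))\,w+o(1).$$
Thus $z=h(\tau,x(\tau))W+o(\lambda)$, where $W(t)=\int_{\tau-\lambda/2}^t w$.

If the trajectory is singular, then $\sigma(t,x(t))=0$ for all $t$. By (3) and the product rule,
$$\sigma_i(t,y(t))=\big(h_i^T\Omega+\rho^TDh_i\big)z+o(\lambda)=\big(A(\tau)W\big)_i+o(\lambda).$$
Therefore $\Delta J=\int w^TA(\tau)W\,dt+o(\lambda^2)$. The two halves of the window contribute
$$\int_0^{\lambda/2}a^TA(sa)\,ds\quad\text{and}\quad\int_0^{\lambda/2}b^TA\big(\tfrac\lambda2a+sb\big)\,ds,$$
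and their sum gives (8). ∎

### 3.2 Dependence of the Increments on Lie Brackets

Since $\Omega$ is symmetric, (6) gives

$$A_{ji}-A_{ij}=\rho^T[h_i,h_j].\tag{9}$$

For a single needle, the leading term of (8) is $\frac{\lambda^2}{2}a^TAa$, which does not depend on the antisymmetric part of $A$. To detect that part, move along one control vector and return in a slightly different direction. With $e_i$ the standard basis of $\mathbb R^M$, formulas (8) and (9) give, on a singular trajectory,

$$a=e_i,\quad b=-e_i+\varepsilon e_j\quad\Longrightarrow\quad\Delta J=\frac{\lambda^2}{8}\Big(\varepsilon\,\rho^T[h_i,h_j]+\varepsilon^2A_{jj}\Big)+o(\lambda^2).\tag{10}$$

The brackets with the drift need no further variation. Suppose that the trajectory is singular and that $h$ does not depend on $t$. Differentiating $\rho^Th_i=0$ with (4) gives $\rho^T[f_1,h_i]=Dl\,h_i$, that is,

$$\rho^T[g,h_i]+\sum_jv_j\,\rho^T[h_j,h_i]=Dl\,h_i\qquad\text{on }[t_o,t_f].\tag{11}$$

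### 3.3 Existence of Descending Controls

**Assumption 2.** The unconstrained minimizer $x^*$ is the only continuous curve along which $\nabla l$ vanishes identically and at whose endpoint $\nabla m$ vanishes.

This is Assumption 4 of [MMM], with the vanishing of the unconstrained derivative written out.

**Proposition 3.** *Let Assumption 1 hold. If the default trajectory is not singular, some single needle descends. If it is singular and some $\rho^T[h_i,h_j]$ is not identically zero, some double needle descends.*

*Proof.* By continuity, the relevant quantity is nonzero at an interior time $\tau$. In the first case, take $a=b=-h^T\rho$ in (7). In the second, use (10) with $\varepsilon$ small and of sign opposite to $\rho^T[h_i,h_j]$. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $x\neq x^*$. Suppose that $h_i$, $[h_i,h_j]$, $[g,h_i]$ span $\mathbb R^N$ at every point of the default trajectory. Assume one of the following.*

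- **(a)** *The vectors $h_i$ and $[h_i,h_j]$ already span at every such point. This is automatic if $g=0$.*
- **(b)** *The matrix $h$ is independent of $t$, $l=\delta m$ for a constant $\delta\ge0$, and $\nabla m(x(t_f))\ne0$.*
- **(c)** *The matrix $h$ is independent of $t$, $l=\delta m$ for a constant $\delta>0$, and $m(y)=\frac12(y-x_d)^TP(y-x_d)$ with $P\succ0$. Moreover, the system can rest at $x_d$, meaning that $g(t,x_d)\in\operatorname{range}h(x_d)$ for all $t$.*

*Then some double needle descends. In cases (b) and (c), a single needle suffices if every $[h_i,h_j]$ lies in the span of $h_1,\dots,h_M$ at $x(t_f)$.*

*Proof.* By Proposition 3, it is enough to derive a contradiction from

$$\rho^Th_i=0,\qquad\rho^T[h_i,h_j]=0\qquad\text{for all }i,j,t.\tag{12}$$

*Case (a).* The span condition forces $\rho\equiv0$. By (4), $\nabla l$ vanishes along $x$ and $\nabla m(x(t_f))=0$. Assumption 2 gives $x=x^*$, a contradiction.

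*Case (b).* At time $t_f$ we have $Dl\,h_i=\delta\rho^Th_i=0$. Then (11) and (12) give $\rho^T[g,h_i]=0$ at $t_f$. So $\rho(t_f)=\nabla m(x(t_f))$ is orthogonal to a spanning set and vanishes, a contradiction.

*Case (c).* Translate the state so that $x_d=0$, and hence $x^*\equiv0$. The argument for (b) gives $\rho(t_f)=0$, so $x(t_f)=0$. We show that $x\equiv0$.

Put $B=h(0)$, and let $K$ be the orthogonal projection with kernel $\operatorname{range}B$. Let $C$ denote constants independent of $t$. The identity $Kf_1(t,0)=0$, equation (4) and equation (11) give, respectively,
$$|K\dot x|\le C|x|,\qquad|\dot\rho|\le C(|x|+|\rho|),\qquad|B^TPx|\le C(|\rho|+|x|^2).$$
The last bound uses $\nabla l=\delta Px$ and $h(x)=B+O(|x|)$.

The linear map $y\mapsto(Ky,B^TPy)$ is injective. Indeed, a vector in its kernel has the form $y=B\eta$ and satisfies $y^TPy=\eta^TB^TPy=0$. Hence
$$|x|\le C\big(|Kx|+|\rho|+|x|^2\big).$$
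Near any time at which $x=0$, the last term can be absorbed into the left side. There $\xi=(Kx,\rho)$ satisfies $|x|\le C|\xi|$ and $|\dot\xi|\le C|\xi|$.

By Gronwall's inequality, the closed set $\{t:x(t)=\rho(t)=0\}$ is also open in $[t_o,t_f]$. It contains $t_f$, so $x\equiv0=x^*$, a contradiction.

*Single needles.* Cases (b) and (c) use the second identity of (12) only at $t_f$. Under the additional hypothesis, it follows there from the first identity. So the trajectory cannot be singular, and Proposition 3 gives a single needle. ∎

In particular, under (b) or (c), the original conclusion of the Claim holds for single-input systems and for systems with constant control vectors.

## 4 Control Synthesis

Under the hypotheses of Theorem 1, the proof yields the following step.

1. Compute $x$ and $\rho$.
2. If $h^T\rho\ne0$ at an interior time $\tau$, take $a=b=-h^T\rho$ there.
3. Otherwise, choose an interior time $\tau$ and indices with $\beta=\rho^T[h_i,h_j]\ne0$. These exist because (12) is impossible. Choose $R>2|A_{jj}|$, and take $a=e_i$ and $b=-e_i-(\beta/R)e_j$.
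4. Halve $\lambda$ until the cost decreases.

Step 4 terminates. By (7), Step 2 gives $\Delta J=-\lambda|h^T\rho|^2+o(\lambda)$. By (10), Step 3 gives
$$\Delta J\le-\frac{\beta^2\lambda^2}{16R}+o(\lambda^2).$$

Multiplying $a$ and $b$ by a common positive factor preserves the sign of the leading term. The step can therefore respect input bounds whenever $v(\tau)$ lies strictly inside them.

## 5 Counterexamples

[MMM] assumes bounded dynamics and a bounded running cost, but also works with quadratic costs. We give the two main counterexamples in both forms. In each, Assumptions 1 and 2 hold, and $x^*\equiv0$ is the trajectory of the zero control from the origin.

### 5.1 2D Kinematic Differential Drive

After an invertible linear change of inputs, the differential drive of [MMM] is
$$\dot y_1=u_1\cos\theta,\qquad\dot y_2=u_1\sin\theta,\qquad\dot\theta=u_2.$$
The vectors $h_1$, $h_2$ and $[h_1,h_2]=(\sin\theta,-\cos\theta,0)$ span $\mathbb R^3$ everywhere.

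**Proposition 4.** *Let $q=y_1^2+y_2^2+c\theta^2$ with $c>0$. Let $l=q/2$ or $l=\tanh q$, and let $m=\gamma l$ with $\gamma\ge0$. Take $v=0$ and $x\equiv(0,d,0)$, where $0<|d|\le2\sqrt c$. Then no single needle lowers the cost, whatever its value, time and duration.*

*Proof.* A constant input applied for time $s$ gives $\theta=u_2s$ and
$$(y_1,\;y_2-d)=p\,\big(\cos\tfrac\theta2,\;\sin\tfrac\theta2\big).$$
Here $p=2(u_1/u_2)\sin\frac\theta2$ if $u_2\ne0$, and $p=u_1s$ otherwise. Therefore
$$q-d^2=\big(p+d\sin\tfrac\theta2\big)^2+c\theta^2-d^2\sin^2\tfrac\theta2\ \ge\ \Big(c-\frac{d^2}4\Big)\theta^2\ \ge\ 0.$$
The vehicle is at rest before and after the needle. So $q\ge d^2$ at all times, while $q\equiv d^2$ on the default trajectory. Both costs are nondecreasing in $q$. ∎

This disproves the Claim. Up to a positive factor, the example includes the weights $Q=\operatorname{diag}(10,10,1000)$ and zero terminal cost used in [MMM]. For these weights, $c=100$ and the range is $0<|d|\le20$. If positions enter their cost in millimetres, these states lie inside their success radius of $51.6$ mm, so the example is consistent with their reported simulations.

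A double needle does descend. For $l=q/2$, put $\kappa=t_f-\tau+\gamma$. Then $V(\tau,\cdot)=\kappa q/2$ and
$$A=\kappa\begin{pmatrix}1&d\\0&c\end{pmatrix};$$
compare Soravia (2019, Example 5.5). Taking $i=1$, $j=2$ and $\varepsilon=d/(2c)$ in (10) gives
$$\Delta J=-\frac{\kappa d^2\lambda^2}{32c}+o(\lambda^2).$$

### 5.2 Systems with Drift

Let $\psi(r)=r$ or $\psi(r)=\tanh r$, and put $\Psi(r)=\int_0^r\psi$. Consider
$$\dot y_1=u,\qquad\dot y_2=\psi(y_1),$$
$$l=\tfrac12\big(\psi(y_1)^2+\psi(y_2)^2\big),\qquad m=\Psi(y_2)+\tfrac12(y_1+y_2)^2.$$
The vectors $h=(1,0)$ and $[g,h]=(0,-\psi'(y_1))$ span $\mathbb R^2$ everywhere. For $\psi(r)=r$, this is the double integrator with two positive definite quadratic costs.

**Proposition 5.** *Let $\dot r=-\psi(r)$ with $r(t_o)\ne0$. The control $v=\psi(r)$ generates the trajectory $x=(-r,r)\ne x^*$, and no control has lower cost from the same initial state.*

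*Proof.* Since $\psi$ is odd, the pair $(x,v)$ satisfies the dynamics. Along any trajectory, $\frac d{dt}\Psi(y_2)=\psi(y_1)\psi(y_2)$. Hence
$$J(u)=\Psi(y_2(t_o))+\frac12\int_{t_o}^{t_f}\big(\psi(y_1)+\psi(y_2)\big)^2dt+\frac12\big(y_1(t_f)+y_2(t_f)\big)^2.$$
The first term is fixed, and both squares vanish on $x$. ∎

Thus no larger class of variations can rescue the Claim, and proportionality cannot be deleted from (b) or (c). Two further examples, both with $l=m=|y|^2/2$, address other restrictions in these cases.

*Time independence of $h$ cannot be deleted.* Take $g=(0,y_1)$ and $h=(1,t)$, so that $[g,h]=(0,-1)$. Every control conserves $y_2-ty_1$. The curve $x=(-t,1)/(1+t^2)$ is the trajectory of $v=\dot x_1$. At each time it is the point of the line $y_2-ty_1=1$ nearest the origin, so it is optimal.

*The gradient condition in (b) and the rest condition in (c) cannot be deleted.* Take $g=(0,y_1+1)$, $h=(1,0)$ and $t_f=0$. The control $v=\sinh t$ generates $x=(\cosh t-1,\sinh t)$, with adjoint $\rho=(0,1-\cosh t)$. The dynamics are affine, so $J$ is convex in the control. Its gradient at $v$ is $h^T\rho=0$, so $v$ is optimal.

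## 6 Conclusion

The span condition of [MMM] does not guarantee descent by one constant needle. For driftless systems, a single switch inside the needle restores the guarantee under the original assumptions. For systems with drift, the same holds under any of the conditions (a)–(c) of Theorem 1, and some additional condition is unavoidable. These results concern one descent step. The convergence statement in Theorem 2 of [MMM] is deduced there from the Claim, and we do not establish a replacement for it.

## Appendix: Derivation of Equations (2)–(4)

Let $\phi_{s,t}(y)$ be the state at time $s$ of the default dynamics started from $y$ at time $t$. We use the standard theorem on dependence on initial conditions (Hartman 1964, Chapter V). If $f_1$ and its first two state derivatives are continuous, then the flow has an open domain, is $C^1$ in $(s,t,y)$, and has second $y$-derivatives that are continuous in $(s,t,y)$. To apply it on the closed horizon, extend $f_1$ to be constant in time beyond each endpoint.

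By compactness, the flow is defined for all $s,t\in[t_o,t_f]$ and all $y$ within a fixed distance of $x(t)$. On this tube,
$$V(t,y)=\int_t^{t_f}l(\phi_{s,t}(y))\,ds+m(\phi_{t_f,t}(y))$$
is $C^1$. Its derivative along any solution of the default dynamics is $-l$, which gives (2). Its gradient is
$$\nabla V(t,y)=\int_t^{t_f}D\phi_{s,t}(y)^T\nabla l(\phi_{s,t}(y))\,ds+D\phi_{t_f,t}(y)^T\nabla m(\phi_{t_f,t}(y)).\tag{13}$$

The integral term, $\phi_{t_f,t}$ and $D\phi_{t_f,t}$ all have jointly continuous $y$-derivatives. Their first-order expansions at $y=x(t)$ are therefore uniform in $t$. The remaining function $\nabla m$ is expanded at $\phi_{t_f,t}(x(t))=x(t_f)$. This point does not depend on $t$, so differentiability of $\nabla m$ there is enough. This proves (3) with $\Omega$ continuous. The matrix $\Omega(t)$ is symmetric because it is the Hessian at $x(t)$ of the twice differentiable function $V(t,\cdot)$.

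Finally, $\Phi(s,t)=D\phi_{s,t}(x(t))$ is the transition matrix of $Df_1$ along $x$, so $\partial_t\Phi(s,t)=-\Phi(s,t)Df_1(t,x(t))$. Setting $y=x(t)$ in (13) gives
$$\rho(t)=\int_t^{t_f}\Phi(s,t)^T\nabla l(x(s))\,ds+\Phi(t_f,t)^T\nabla m(x(t_f)).$$
Differentiating in $t$ and evaluating at $t_f$ gives (4).
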